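# The Exact Depth Cost of Layer-wise Approximation by Sine–ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single network whose intermediate readouts converge to a target has less freedom than a sequence of networks designed separately for each depth. Zhang, Shen, and Xu showed that sine–ReLU networks retain geometric rates on Hölder classes under this restriction. We determine how much the restriction can cost for an individual target. For every $N\ge2$, we construct a continuous $f$ on $[0,1]^d$ that networks of width five and depth $L$, with two sine neurons per layer, approximate uniformly within $N^{-L}$. Yet the readouts $\Phi_\ell$ of every single network with two sine neurons per layer satisfy $\limsup_\ell\|f-\Phi_\ell\|_{L^1}^{1/\ell}\ge N^{-1/4}$. This bound allows arbitrary real coefficients and any finite width. Conversely, four times the depth suffices asymptotically for every target. If the single network has $q$ sine neurons per layer, the sharp factor is an explicit constant, which exceeds one for every $q$. The same factors are necessary for an entire target.

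## 1 Introduction

Refining a classical approximation seldom requires undoing earlier work. In an orthonormal basis, a best approximation with $n+1$ terms is obtained from one with $n$ terms by adding the largest remaining term. One expansion is therefore optimal for all budgets. Composition has no evident property of this kind. The cheapest way to improve a deep network may be to insert a small correction near its input. Every later layer then receives a different argument, and the values already computed may be useless at the new accuracy.

Zhang, Shen, and Xu [13] studied the neural analogue of such an expansion: one infinite sequence of layers, with a readout attached to each. We call this *layer-wise* approximation, in contrast to *terminal* approximation, where a new network is chosen for each depth. Their network has width $3dN+2d+4$, with two sine neurons per layer and ReLU elsewhere. Its $L^p$ error at layer $\ell+4$ is at most $(2d+1)\omega_{f,p}(N^{-\ell})$, where $\omega_{f,p}$ is the translation modulus. For Hölder targets, this is the geometric order of the terminal construction in [14].

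That estimate compares the network with the regularity of the target. Orthonormal expansions suggest a stronger comparison. Can one network keep pace, at every depth, with the best networks that could have been designed for that depth and that target? If not, how much additional depth does it need?

### 1.1 Main contributions

We answer both questions for the activation pattern of [13]. The terminal networks have two sine neurons per layer, and the single network may have any number $q\ge1$. Put

$$
a=\lfloor q/2\rfloor,\qquad b=\lceil q/2\rceil,\qquad
\kappa_q=\max_{0\le z\le1}\,z\Bigl(1-\frac{z^a+z^b}{2}\Bigr).
\tag{1.1}
$$

The exact worst-case cost is a factor $1/\kappa_q$ in depth.

| $q$ | $1$ | $2$ | $3$ | $4$ | $2m$ |
|---|---|---|---|---|---|
| $1/\kappa_q$ | $8$ | $4$ | $(10+7\sqrt7)/9$ | $3\sqrt3/2$ | $(m+1)^{1+1/m}/m$ |

Theorem 2.1 gives one continuous target with terminal errors at most $N^{-L}$ for which no single network has a better geometric rate than $N^{-\kappa_q\ell}$. Theorem 2.2 attains the factor $1/\kappa_q$ for every target and every $L^p$ norm. Theorem 2.3 shows that the factor remains sharp among entire functions.

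The lower bounds place no restriction on the magnitude or precision of the coefficients, all of which may depend on the whole target. Additional ReLU neurons do not reduce the factor. Additional sine neurons reduce it, but never to one.

### 1.2 Related work

The closest approximation result is [13], which gives no lower bound separating layer-wise from terminal approximation. Huang, Pang, and Ye [7] make a related comparison for a repeated ReLU layer. On smoothness balls, one recurrence attains at all times the worst-case order available at a prescribed time. Both results bound the error by smoothness, whereas we compare the two modes of approximation on each target.

**Anytime computation.** Russell and Zilberstein [10] make an algorithm interruptible by restarting it with doubled budgets, at a cost factor of four. This is optimal among restart schedules [15], and the optimal factor on $m$ processors is $(m+1)^{1+1/m}/m$ [2, 9]. Hu, Dey, Hebert, and Bagnell [6] use networks of geometrically increasing depths and note the factor four for that scheme. Theorem 2.2 adapts these schedules, and the constants for even $q$ come from this literature. Its lower bounds, however, assume that separate runs share no work, while a network may reuse all its features. Our main contribution is a target for which no such reuse improves the factor.

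**Unrestricted coefficients.** Sine networks have infinite VC dimension, so the usual capacity bounds do not apply. If arcsine is also allowed, a fixed architecture is universal [11]. Yarotsky [12] obtains algebraic obstructions for networks with one transcendental layer and for certain two-layer sine networks. We need to treat arbitrary depth and to count sine neurons without losing a constant factor.

**Analytic and algebraic tools.** We use theorems of Frisch [4] and Ax [1], stated where they are needed. The normalization in Lemma 4.1 is a standard device, of the kind used in [3]. Our separation of phases uses van der Corput's method and is similar in spirit to the factorization of polynomial orbits in [5]. Calculation modulo all powers of an infinitesimal follows [8].

Section 2 states the results and proves the upper bound. Section 3 derives the lower bounds from three propositions, which are proved in Section 4. Section 5 concludes.

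## 2 Main results

We fix notation in Section 2.1, state the matching bounds in Section 2.2, and discuss their scope in Section 2.3.

### 2.1 Notation

For $1\le q\le W$, let $\varrho_q:\mathbb R^W\to\mathbb R^W$ apply sine to the first $q$ coordinates and ReLU to the others. A *network of type $(q,W)$* is an infinite sequence of real affine maps $\mathcal A_\ell$ into $\mathbb R^W$, with hidden states

$$
\mathcal V_0(\boldsymbol x)=\boldsymbol x\in[0,1]^d,\qquad
\mathcal V_\ell=\varrho_q\circ\mathcal A_\ell\circ\mathcal V_{\ell-1}.
$$

A *readout* of layer $\ell$ is a scalar affine function of $\mathcal V_\ell$. A *cumulative readout* is a scalar affine function of $(\mathcal V_0,\ldots,\mathcal V_\ell)$. The latter notion includes the multigrade sums of [13]. Readouts are bounded on the cube, so one ReLU neuron with a large bias can carry a readout to the next layer.

Let $\mathcal N_{W,L}$ consist of the readouts of layers $1,\ldots,L$ of all networks of type $(2,W)$. The terminal error is

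$$
E_{W,L}(f)_p=\inf_{g\in\mathcal N_{W,L}}\|f-g\|_{L^p([0,1]^d)}.
$$

We write $|P|$ for Lebesgue measure, $\|\cdot\|$ for the supremum norm, and $\mathrm i$ for the imaginary unit.

### 2.2 Main theorem and its consequences

**Theorem 2.1.** *Let $d\ge1$ and $N\ge2$. There is $f\in C([0,1]^d)$ with*

$$
E_{5,L}(f)_\infty\le N^{-L}\qquad\text{for all }L\ge1,
$$

*such that, for all $q$ and $W$, any cumulative readouts $\Phi_\ell$ of any network of type $(q,W)$ satisfy*

$$
\limsup_{\ell\to\infty}\|f-\Phi_\ell\|_{L^1([0,1]^d)}^{1/\ell}\ge N^{-\kappa_q}.
$$

The proof is given in Section 3. The upper estimate is uniform and the lower estimate is in $L^1$, so the separation holds in every $L^p$ with $1\le p\le\infty$.

#### 2.2.1 A matching bound for every target

**Theorem 2.2.** *Let $q\ge1$, $W\ge3$, $1\le p\le\infty$, and $f\in L^p([0,1]^d)$. Choose any $g_L\in\mathcal N_{W,L}$ for $L\ge1$. There is a network of type $(q,bW+d+1)$ with readouts $\Phi_\ell$ such that*

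$$
\|f-\Phi_\ell\|_{L^p}\le\|f-g_L\|_{L^p}
\qquad\text{whenever }1\le L\le\kappa_q\ell-2.
$$

*The correction $\Phi_\ell-\Phi_{\ell-1}$ is also a readout of layer $\ell$.*

*Proof.* Let $z\in(0,1)$ attain the maximum in (1.1), and set $t_i=\lfloor z^{-i}\rfloor$ for $i\in\mathbb Z$. Computation $i\ge0$ receives $W$ neurons in each layer of $(t_{i-b},t_i]$. Two of them are sine neurons in the layers of $(t_{i-a},t_i]$, and one is a sine neuron in the earlier layers. Every layer serves $b$ computations, of which $a$ have a second sine. This uses $bW$ neurons, including $q$ sines. Another $d$ neurons carry the input, and one carries $\Phi_{\ell-1}$, with $\Phi_0=0$.

Two layers with one sine each can simulate a layer of type $(2,W)$. The first stores the argument of the second sine and evaluates the other neurons. The second evaluates that sine and copies the other values. Computation $i$ can therefore simulate

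$$
L_i=t_i-t_{i-a}+\Bigl\lfloor\frac{t_{i-a}-t_{i-b}}2\Bigr\rfloor
\ge z^{-i}\Bigl(1-\frac{z^a+z^b}2\Bigr)-2
=\kappa_qz^{-i-1}-2
$$

layers. Let it evaluate the most accurate of $g_1,\ldots,g_{L_i}$, or zero if $L_i=0$, and carry the result to layer $t_i$. For $t_i\le\ell<t_{i+1}$, take $\Phi_\ell$ to be this result. Since $\ell<z^{-i-1}$, we have $L_i\ge\kappa_q\ell-2$. ∎

In particular, terminal errors $O(N^{-L})$ always yield layer-wise errors $O(N^{-\kappa_q\ell})$. By Theorem 2.1, no larger constant can replace $\kappa_q$, however much the width is increased.

#### 2.2.2 Entire targets

**Theorem 2.3.** *For every $d\ge1$, there is an entire function $f$, real on $\mathbb R^d$, with the following property. Let $\Phi_\ell$ be cumulative readouts of a network of any type $(q,W)$. For all $\kappa>\kappa_q$ and $\beta>0$,*

$$
\|f-\Phi_\ell\|_{L^1([0,1]^d)}>\bigl(E_{5,\lfloor\kappa\ell\rfloor}(f)_\infty\bigr)^\beta
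\qquad\text{for infinitely many }\ell.
$$

Thus a depth factor below $1/\kappa_q$ does not guarantee even a fixed positive power of the terminal error.

### 2.3 Scope of the lower bounds

The upper limit in Theorem 2.1 is necessary. For $q\ge2$, running terminal networks of very rapidly increasing depths in succession gives error $N^{-(1-o(1))\ell}$ along a subsequence.

The target in that theorem cannot be Hölder continuous, since [13] would then give every geometric rate at a sufficiently large width. For the entire target in Theorem 2.3, the separation occurs at much smaller errors. Both constructions use very large frequencies, for which our compactness argument gives no explicit bound.

## 3 Proof of Theorems 2.1 and 2.3

Section 3.1 describes the construction, Section 3.2 states three propositions about it, and Section 3.3 combines them.

### 3.1 Proof strategy

The target is a sum of blocks that depend only on $x=x_1$. A block has integer parameters $J,B\ge2$ and a large real parameter $\Lambda$. Put $M=JB$ and

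$$
V_0=\Lambda,\qquad \delta_k=\exp(-V_{k-1}^3),\qquad V_k=\exp(1/\delta_k),\qquad 1\le k\le J.
$$

With $\psi(y)=\sin y+\sin(\sqrt2\,y)$ and $s_l=\delta_{\lceil l/B\rceil}$, define

$$
y_M=x,\qquad y_{l-1}=y_l+s_l\psi(y_l),\qquad H=y_0,\qquad h_k=\sin(V_kH).
\tag{3.1}
$$

The block is a linear combination of $h_1,\ldots,h_J$.

The smallest steps in (3.1) come first. A terminal network that needs only $h_1,\ldots,h_k$ can skip them and perform the last $kB$ steps. To obtain $h_{k+1}$, it must insert $B$ steps at the beginning. We show that a single network must then evaluate all the later sines again.

There are three parts to this argument. First, any information about $h_k$ requires an approximation of $H$ to accuracy $1/V_k$. Second, rapidly oscillating neurons do not help to approximate $H$. Third, a network without such neurons contains disjoint evaluations of (3.1), whose sizes can be counted.

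### 3.2 Detection, freezing, and scheduling

To treat all coefficient sizes at once, we work with sequences modulo a fixed free ultrafilter on $\mathbb N$. Sequences of reals give the ordered field ${}^*\mathbb R$ of *hyperreals*. Sequences of functions give *internal functions*, whose norms, derivatives, and integrals are taken termwise. Constant sequences are called *standard*. All finite sums, polynomial degrees, and numbers of neurons below are standard, as are the elements of $\mathbb Z$ and $\mathbb Q$.

For nonnegative hyperreals, write $A\lesssim A'$ if $A\le CA'$ for some standard $C$, and $A\asymp A'$ if this holds in both directions. Write $A\ll A'$ if $A'>0$ and $A/A'$ is infinitesimal. The symbol $o(1)$ denotes a uniformly infinitesimal quantity.

In this subsection and in Section 4, $J$ and $B$ are standard and $\Lambda\gg1$. Then $V_1\ll\cdots\ll V_J$, and both $1/V_k$ and $\delta_{k+1}$ are smaller than every standard power of $\delta_k$.

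Let $X_r=[0,1]\times(\mathbb R/2\pi\mathbb Z)^r$, with coordinates $(x,\theta)$ and uniform probability measure. Let $\mathcal B_r$ consist of the functions

$$
F=c\,\Psi(\,\cdot\,,\eta),
\tag{3.2}
$$

where $c>0$ is hyperreal, $\eta$ is a finite tuple of real infinitesimals, and $\Psi$ is a standard complex-valued real-analytic function near $X_r\times\{0\}$. A bounded scalar is a standard number plus an infinitesimal, so it can be absorbed into $\Psi$ by enlarging $\eta$. Hence $\mathcal B_r$ is an algebra over ${}^*\mathbb C$. Every $y_l$ belongs to $\mathcal B_0$.

A *circuit* of depth $T$ is a list of real internal functions $\phi_1,\ldots,\phi_{qT}$ on $[0,1]$, called *phases*, with the following property. Neuron $\nu$ lies in layer $t=\lceil\nu/q\rceil$, and $\phi_\nu\in\mathcal L_{t-1}$, where

$$
\mathcal L_t=\operatorname{span}_{{}^*\mathbb R}\{1,x,\sin\phi_1,\ldots,\sin\phi_{qt}\}.
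$$

The circuit *reaches level $k$ by layer $t$* if $\|H-F\|\lesssim1/V_k$ for some $F\in\mathcal L_t$. It is *slow* if $\phi_\nu\in\mathcal B_0$ and $\|\phi_\nu'\|\lesssim1$ for every $\nu$.

**Proposition 3.1.** *Suppose a circuit does not reach level $k$ by layer $t$. Let $P\subseteq[0,1]$ be defined by finitely many conditions $F>0$ or $F\le0$, where each $F$ is in the hyperreal span of $\mathcal L_t$, the real elements of $\mathcal B_0$, and the $h_i$ with $i\ne k$. Then, for either sign,*

$$
\bigl|P\cap\{\pm h_k\ge1/2\}\bigr|=|P|/3+o(1).
$$

**Proposition 3.2.** *For every circuit, there is a slow circuit with the same $q$ and depth that reaches level $k$ by layer $t$ whenever the original circuit does.*

**Proposition 3.3.** *For each standard $\kappa\in(\kappa_q,1)$, there is $J=J(q,\kappa)$ such that, for every $B\ge2$, no slow circuit reaches level $k$ by layer*

$$
T_k=\lfloor kB/\kappa\rfloor
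$$

*for all $k=1,\ldots,J$.*

### 3.3 Completion of the proof

**Step 1: A lower bound for one block.** Fix $q,W,\kappa,B$, take $J=J(q,\kappa)$, and let $g$ be an entire function of $x$ that is real on $\mathbb R$. We claim that the following holds for all sufficiently large real $\Lambda$. For any $\alpha_1,\ldots,\alpha_J>0$ and any cumulative readouts of a network of type $(q,W)$, the function $G=g+\sum_i\alpha_ih_i$ satisfies

$$
\sum_{k=1}^J\bigl|\{|G-\Phi_{T_k}|\ge\alpha_k/2\}\bigr|\ge\frac14.
\tag{3.3}
$$

By fixing $x_2,\ldots,x_d$ and applying Fubini's theorem, we may assume $d=1$. If the claim fails, counterexamples with $\Lambda\to\infty$ define a hyperreal counterexample with $\Lambda\gg1$.

A *pattern* $\sigma$ through layer $T_k$ specifies which ReLU arguments in these layers are positive. Replacing the corresponding ReLUs by the identity, and the others by zero, gives a circuit. By induction on the layers, the set $P_\sigma$ of inputs producing $\sigma$ is defined by sign conditions on elements of this circuit's space $\mathcal L_{T_k}$. On $P_\sigma$, the readout $\Phi_{T_k}$ equals some $F_\sigma\in\mathcal L_{T_k}$.

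Call $(k,\sigma)$ *late* if this circuit does not reach level $k$ by layer $T_k$. Propositions 3.2 and 3.3 show that every pattern through layer $T_J$ has a late initial segment. Consequently,

$$
\sum_{(k,\sigma)\text{ late}}|P_\sigma|\ge1.
$$

For a late pair, split $P_\sigma$ according to the sign of $G-\alpha_kh_k-F_\sigma$. On the positive part, $h_k\ge1/2$ forces an error of at least $\alpha_k/2$. On the remaining part, $h_k\le-1/2$ does so. By Proposition 3.1, the left side of (3.3) is at least $1/3-o(1)$. This contradiction proves the claim.

We now return to real parameters. If $\|f-G\|\le\min_k\alpha_k/4$, then (3.3) gives

$$
\|f-\Phi_{T_k}\|_{L^1}\ge\frac{\alpha_k}{16J}\qquad\text{for some }k\le J.
\tag{3.4}
$$

**Step 2: Terminal networks for one block.** Suppose $g$ and $x$ are readouts of layer $L_0$ of a network of type $(2,5)$, and all $\alpha_i\le1$. Let $H_k$ be the result of starting (3.1) from $y_{kB}=x$.

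Each step of (3.1) takes one layer, in which the three ReLU neurons carry $x$, $y_l$, and $g$. Once $H_k$ is available, each further layer can add one term $\alpha_i\sin(V_iH_k)$ to the stored sum. Thus

$$
g+\sum_{i\le k}\alpha_i\sin(V_iH_k)\in\mathcal N_{5,L_k},\qquad L_k=L_0+k(B+1).
$$

For $k=J$, this function is exactly $G$, and $x$ is still available.

For $k<J$, the functions in (3.1) satisfy $H=H_k\circ y_{kB}$ and $\|y_{kB}-x\|\le2M\delta_{k+1}$. For large $\Lambda$, the Lipschitz constant of $H_k$ on $\mathbb R$ is at most $(1+3\delta_1)^M\le2$. The function above then differs from $g+\sum_{i\le k}\alpha_ih_i$ by at most

$$
4JMV_k\delta_{k+1}\le e^{-V_k^3/2}.
\tag{3.5}
$$

**Step 3: The target with a geometric rate.** List all triples $(q,W,\kappa)$ with rational $\kappa\in(\kappa_q,1)$, repeating each infinitely often. We construct block $n$ for the $n$th triple.

Let $g$ be the sum of the earlier blocks and $L_0$ the depth at which Step 2 computes it, starting from $g=0$ and $L_0=0$. Take $J=J(q,\kappa)$ and $B=n(L_0+2)$. Then $kB\le L_k\le(1+1/n)kB$. Along the blocks assigned to a fixed triple,

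$$
T_k\to\infty\quad\text{and}\quad L_k/T_k\to\kappa,\qquad\text{uniformly in }k\le J.
\tag{3.6}
$$

Set $\alpha_k=N^{-L_k}/4$. Choose $\Lambda$ so large that Steps 1 and 2 apply and $e^{-V_1^3/2}\le N^{-L_J}/2$. The depths attached to successive terms are strictly increasing integers, so the blocks sum uniformly to a continuous function $f$.

Given $L\ge1$, consider the last term whose depth $L_k$ is at most $L$, and use its network from Step 2. If there is no such term, use zero. The later terms have total amplitude at most $N^{-L}/2$. The error of Step 2 vanishes if $k=J$. Otherwise $L<L_J$, and that error is at most $N^{-L}/2$. Hence $E_{5,L}(f)_\infty\le N^{-L}$.

The terms after a block have depths at least $L_J+3$, so their total amplitude is at most $\alpha_J/4$. Thus (3.4) applies to every block. For a network of type $(q,W)$, it combines with (3.6) to give

$$
\limsup_{\ell\to\infty}\|f-\Phi_\ell\|_{L^1}^{1/\ell}\ge N^{-\kappa}
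$$

for every rational $\kappa\in(\kappa_q,1)$. Letting $\kappa\downarrow\kappa_q$ proves Theorem 2.1.

**Step 4: The entire target.** Repeat the construction with $\alpha_k=e^{-V_k^2}$. As $\Lambda\to\infty$, the function $H$ tends to the identity uniformly on compact subsets of $\mathbb C$. In block $n$, choose $\Lambda\ge2$ above all earlier frequencies and so large that Steps 1 and 2 apply and

$$
\sup_{|z|\le n}|H(z)|\le n+1,\qquad \sum_k\alpha_ke^{(n+1)V_k}\le2^{-n}.
$$

The blocks then sum to an entire function $f$.

Each frequency $V$ is followed by one of size at least $\exp\exp(V^3)$. The amplitudes after $\alpha_k$ therefore sum to at most $e^{-V_k^3}\le\alpha_k/4$. By (3.4) and (3.5), each block assigned to $(q,W)$ has an index $k$ with

$$
\|f-\Phi_{T_k}\|_{L^1}\ge\frac{e^{-V_k^2}}{16J},\qquad
E_{5,L_k}(f)_\infty\le2e^{-V_k^3/2}.
$$

Given $\kappa>\kappa_q$, use the blocks of a fixed triple whose last entry is smaller than $\kappa$. Along these blocks, $J$ is fixed, $V_k\to\infty$, and eventually $L_k\le\kappa T_k$. This proves Theorem 2.3. ∎

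## 4 Proofs of the auxiliary propositions

Section 4.1 proves Propositions 3.1 and 3.2. Section 4.2 controls cancellation in slow circuits, and Section 4.3 uses this to prove Proposition 3.3.

### 4.1 Separating fast and slow phases

**Lemma 4.1.** *Every nonzero $F\in\mathcal B_r$ has a representation (3.2) whose leading part $F^\circ=\Psi(\,\cdot\,,0)$ is not identically zero.*

*Proof.* Frisch's theorem [4] states that the germs of real-analytic functions along a compact semianalytic set form a Noetherian ring. In particular, the ring $\mathcal O$ of complex-valued germs along $X_r\times\{0\}$ is Noetherian.

Start with any representation (3.2). In the ring of convergent power series in the parameters, let $\mathfrak n$ be the maximal ideal. Let $\mathfrak a$ be the ideal generated by the germs $\Psi(y,\cdot)$ for $y\in X_r$. Finitely many of these germs, say $\beta_j=\Psi(y^{(j)},\cdot)$, generate $\mathfrak a$.

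The Taylor polynomial of $\Psi(y,\cdot)$ of degree less than $n$ depends analytically on $y$ and lies in the finite-dimensional space $(\mathfrak a+\mathfrak n^n)/\mathfrak n^n$. Hence $\Psi\in\mathfrak a\mathcal O+\mathfrak n^n\mathcal O$ for every $n$. Every element of $1+\mathfrak n\mathcal O$ is a unit, so Krull's intersection theorem gives $\Psi=\sum_j\beta_j\Psi_j$ with $\Psi_j\in\mathcal O$.

Put $c'=\max_j|\beta_j(\eta)|>0$. Then

$$
F=cc'\sum_j\frac{\beta_j(\eta)}{c'}\Psi_j(\,\cdot\,,\eta).
$$

Absorb the bounded quotients into the parameters. The resulting leading part has modulus one at some $y^{(j)}$. ∎

With such a representation, $F=c(F^\circ+o(1))$ and $\|F\|\asymp c$. Since $X_r$ is connected, the zero set of $F^\circ$ has measure zero. It follows that

$$
\|FG\|\asymp\|F\|\|G\|,\qquad \|\partial F\|\lesssim\|F\|
\tag{4.1}
$$

for every coordinate derivative $\partial$. Also, $e^{\mathrm iF}\in\mathcal B_r$ whenever $\|F\|\lesssim1$. Setting angles to zero and taking Fourier coefficients in some of the angles both preserve $\mathcal B_r$.

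Let $\Theta=(\Theta_1,\ldots,\Theta_r)$ be smooth real internal functions, and put $\gamma(x)=(x,\Theta(x))\in X_r$. We call $\lambda_j=\|\Theta_j'\|$ the *speed* of the angle $\theta_j$. The tuple is a *frame* if all $\lambda_j\gg1$ and the following conditions hold.

- **(F1)** Each $\Theta_j$ equals $F_j\circ\gamma$ for a real $F_j\in\mathcal B_r$ that involves only $x$ and angles of speed $\ll\lambda_j$.
- **(F2)** For every nonzero $m\in\mathbb Z^r$, we have $\|m\cdot\Theta'\|\asymp\max\{\lambda_j:m_j\ne0\}$.

By the chain rule and induction on speed, $\Theta_j'=\xi_j\circ\gamma$, where $\xi_j\in\mathcal B_r$ involves only $x$ and angles of speed $\ll\lambda_j$. Thus

$$
(F\circ\gamma)'=(DF)\circ\gamma,\qquad D=\partial_x+\sum_j\xi_j\partial_{\theta_j}.
$$

**Lemma 4.2.** *Every frame has the following properties.*

1. *For standard continuous $\chi$ on $X_r$, we have $\int_0^1\chi\circ\gamma=\int_{X_r}\chi+o(1)$.*
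2. *For $F\in\mathcal B_r$, we have $\|F\circ\gamma\|\asymp\|F\|$.*
3. *If $\mu\gg1$ and $F\ne0$ involves only $x$ and angles of speed $\ll\mu$, then $\|DF\|\ll\mu\|F\|$.*

*Proof.* The first assertion implies the second, since $\gamma$ must meet the open set where $|F^\circ|>\|F^\circ\|/2$. The second gives $\|\xi_j\|\asymp\lambda_j$, so the third follows from (4.1).

We prove the first assertion by induction on $r$, the case $r=0$ being trivial. By density, it suffices to show that $\int_0^1\chi e^{\mathrm ih}=o(1)$ for standard smooth $\chi(x)$ and $h=m\cdot\Theta$ with $m\in\mathbb Z^r\setminus\{0\}$.

Let $\mu=\max\{\lambda_j:m_j\ne0\}$. The components of speed $\ll\mu$ form a shorter frame, in terms of which $h'$ can be expressed. By induction and (F2),

$$
h'=c(F^\circ\circ\gamma+o(1)),\qquad c\asymp\mu,\qquad \|h''\|\ll c^2,
$$

where $F^\circ\not\equiv0$ involves only the shorter frame.

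For standard $\varepsilon>0$, put $w=\chi h'/(h'^2+\varepsilon c^2)$. Both $w$ and $w'$ are infinitesimal, so integration by parts gives $\int wh'e^{\mathrm ih}=o(1)$. Estimating $\chi-wh'$ by the induction hypothesis, we obtain

$$
\Bigl|\int_0^1\chi e^{\mathrm ih}\Bigr|
\le\|\chi\|\int_{X_r}\frac{\varepsilon}{(F^\circ)^2+\varepsilon}+o(1).
$$

The last integral tends to zero as $\varepsilon\downarrow0$. ∎

We may now identify $F$ with $F\circ\gamma$. Denote the resulting algebra by $\mathcal B(\Theta)$, and define the *freezing map*

$$
\Pi:\mathcal B(\Theta)\to\mathcal B_0,\qquad(\Pi F)(x)=F(x,0).
$$

It is linear over ${}^*\mathbb C$, fixes $\mathcal B_0$, and satisfies $\|\Pi F\|\lesssim\|F\|$. The function $\Theta_j$ is represented by $F_j$ from (F1), so $\Pi\Theta_j$ need not vanish. Let $\mathcal U$ be the $\mathbb Q$-space of real $u\in\mathcal B(\Theta)$ with $\|u\|\lesssim1$ and $\Pi u=0$.

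**Lemma 4.3.** *Every real $\phi\in\mathcal B(\Theta)$ can be written as*

$$
\phi=m\cdot\Theta+u+v,\qquad m\in\mathbb Q^r,\quad u\in\mathcal U,
\tag{4.2}
$$

*where either $v\in\mathcal B_0$ and $\|v'\|\lesssim1$ (the slow case), or $(\Theta,v)$ is a frame (the fast case).*

*Proof.* Among all decompositions (4.2), choose one that minimizes

$$
\#\{j:\lambda_j\lesssim\|v'\|\}+\#\{j:\lambda_j\ll\|v'\|\}.
\tag{4.3}
$$

Fix $\lambda=\|v'\|$ for this choice.

**Step 1: Remove the angles of speed $\gtrsim\lambda$.** Suppose the largest speed $\mu$ occurring in $v$ satisfies $\mu\gtrsim\lambda$. Let $\vartheta$ be the group of angles of speed $\asymp\mu$. Write $v=\bar v+G$, where $\bar v$ is the average over $\vartheta$. The coefficients of $D$ that act on $v$ do not involve $\vartheta$. Hence $D\bar v$ is the average of $Dv$, and $\|D\bar v\|\lesssim\lambda$.

If $G\ne0$, its leading part has mean zero in $\vartheta$. Some Fourier coefficient $G_n$, with $n\ne0$ supported on $\vartheta$, therefore satisfies $\|G_n\|\asymp\|G\|$. The corresponding coefficient of $Dv$ is

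$$
\mathrm i(n\cdot\xi)G_n+DG_n.
$$

The first term has norm $\asymp\mu\|G\|$ by (F2) and (4.1). The second has norm $\ll\mu\|G\|$ by Lemma 4.2. Thus $\|G\|\lesssim\lambda/\mu\lesssim1$.

Put $\tilde v=\bar v+G|_{\vartheta=0}$. Then $v-\tilde v\in\mathcal U$ and $\|D\tilde v\|\lesssim\lambda+\mu\|G\|\lesssim\lambda$. Replace $v$ by $\tilde v$ and repeat, keeping $\lambda$ fixed. After finitely many steps, $v$ involves only angles of speed $\ll\lambda$, and $\|v'\|\lesssim\lambda$. Neither set in (4.3) has grown, so by minimality neither has changed. Every angle in $v$ therefore has speed $\ll\|v'\|$.

**Step 2: Check the alternatives.** If $\|v'\|\lesssim1$, no angle occurs in $v$, and we are in the slow case. Otherwise $(\Theta,v)$ satisfies (F1). By the triangle inequality, (F2) can fail only if there are $n\in\mathbb Z^r\setminus\{0\}$ and an integer $n_0\ne0$ such that

$$
\|n_0v'+n\cdot\Theta'\|\ll\|v'\|\asymp\max\{\lambda_j:n_j\ne0\}.
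$$

Replacing $v$ by $v+n\cdot\Theta/n_0$ would then decrease (4.3), which is impossible. ∎

Dividing $\Theta$ by a positive integer preserves the frame conditions, enlarges $\mathcal B(\Theta)$, and leaves $\Pi$ unchanged on the old algebra. We may therefore take $m\in\mathbb Z^r$ in (4.2). In the fast case, we append $v$ to the frame. In both cases $\sin\phi$ belongs to the resulting algebra, with

$$
\sin\phi=
\begin{cases}
\sin(m\cdot\theta+u+v)&\text{(slow case)},\\
\sin(m\cdot\theta+u+\theta_{r+1})&\text{(fast case)}.
\end{cases}
\tag{4.4}
$$

Starting from the empty frame, we can thus process the phases of a circuit in order. After processing $\phi_1,\ldots,\phi_\nu$, induction gives

$$
\Theta_j\in\operatorname{span}_{\mathbb Q}\{\phi_1,\ldots,\phi_\nu\}+\mathcal U
\qquad\text{for every }j.
\tag{4.5}
$$

*Proof of Proposition 3.1.* Process $\phi_1,\ldots,\phi_{qt}$ and then the functions $V_iH$ with $i\ne k$. All functions defining $P$ now belong to $\mathcal B(\Theta)$. Apply Lemma 4.3 to $V_kH$.

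In the slow case, (4.5) gives $\|VH-F\|\lesssim1$ for some $F\in\mathcal L_t$ and some $V\in V_k+\sum_{i\ne k}\mathbb QV_i$. The $V_i$ have distinct orders of magnitude, so $|V|\gtrsim V_k$. Dividing by $V$ contradicts the hypothesis.

We are therefore in the fast case of (4.4), and $h_k$ involves a new angle $\theta_{r+1}$ that is absent from the conditions defining $P$. Replace each nonzero function in those conditions by its leading part, and replace $u$ by its standard part. This affects the conditions, including $\pm h_k\ge1/2$, only within arbitrarily small standard neighborhoods of a closed null set in $X_{r+1}$. By Lemma 4.2, the required measures can thus be computed on $X_{r+1}$, up to $o(1)$. For fixed values of the other coordinates, $\pm h_k\ge1/2$ holds on one third of the last circle. Fubini's theorem completes the proof. ∎

*Proof of Proposition 3.2.* Process all phases. Let $v_\nu$ be the function $v$ obtained for $\phi_\nu$ in the slow case, and set $v_\nu=0$ in the fast case. By (4.4), $\Pi\sin\phi_\nu=\sin v_\nu$. Hence

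$$
\Pi\mathcal L_t=\operatorname{span}_{{}^*\mathbb R}\{1,x,\sin v_1,\ldots,\sin v_{qt}\}.
$$

If $\nu$ lies in layer $t$, applying $\Pi$ to (4.2) and (4.5) shows that

$$
v_\nu\in\operatorname{span}_{\mathbb Q}\{\Pi\phi_1,\ldots,\Pi\phi_\nu\}\subseteq\Pi\mathcal L_{t-1}.
$$

The $v_\nu$ therefore form a slow circuit. Since $\Pi H=H$, we have $\|H-\Pi F\|\lesssim\|H-F\|$ for every $F\in\mathcal L_t$. ∎

### 4.2 Exponential sums at a prescribed precision

A slow circuit may still have large coefficients that nearly cancel, as in the approximation of products by difference quotients. We show that such cancellation creates no phases outside the rational span of the existing ones.

Let $\delta$ be a positive infinitesimal. Call $F\in\mathcal B_0$ *$\delta$-moderate* if $\|F\|\le\delta^{-n}$ for some standard $n$. Call it *$\delta$-negligible* if $\|F\|\le\delta^n$ for all standard $n$. Two functions are *congruent*, written $F\equiv G$, if their difference is negligible. A polynomial is moderate or negligible exactly when all its coefficients are. Congruent real functions $w$ have congruent exponentials $e^{\mathrm iw}$.

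Consider real $w_1,\ldots,w_n\in\mathcal B_0$ with $w_\nu(0)=0$ and $\|w_\nu\|\lesssim1$. Let $Z_\nu$ be the rational span of $w_1,\ldots,w_\nu$. Let $R_\nu$ be the ring of finite sums

$$
\sum_{w\in Z_\nu}p_w(x)e^{\mathrm iw},\qquad p_w\in{}^*\mathbb C[x].
\tag{4.6}
$$

The list is a *tower* if $w_\nu\in R_{\nu-1}$ for every $\nu$.

**Lemma 4.4.** *For every tower and every positive infinitesimal $\delta$, the following hold.*

1. *Every moderate $F\in R_n$ is congruent to a sum (4.6) over $Z_n$ with all $p_w$ moderate.*
2. *If a sum (4.6) over $Z_n$, with moderate $p_w$ and pairwise incongruent exponents, is negligible, then every $p_w$ is negligible.*

*Proof.* We use induction on $n$, for all $\delta$ simultaneously. The case $n=0$ is immediate.

**Step 1: Independence.** We use Ax's theorem [1, Theorem 3] in the following form. Let $K$ be a differential field of characteristic zero with constant field $C$. Suppose $u_1,\ldots,u_m\in K$, with $m\ge1$, are rationally independent modulo $C$. If $z_j\in K\setminus\{0\}$ and $z_j'=u_j'z_j$, then $C(u_1,\ldots,u_m,z_1,\ldots,z_m)$ has transcendence degree at least $m+1$ over $C$.

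By (4.1), the moderate functions modulo the negligible ones form a differential integral domain. Let $K$ be its fraction field. Choose $v_1,\ldots,v_m\in Z_n$ whose classes form a rational basis of the image of $Z_n$. Scale them so that the exponents of the given sum are congruent to integer combinations of the $v_j$. If $m=0$, the sum has at most one term and there is nothing to prove.

For $w\in Z_n$, we have $\|w\|\le\|w'\|$. Hence the classes of the $\mathrm iv_j$ are independent modulo $C$. Since $Z_n\subseteq R_{n-1}$, assertion 1 for $n-1$ shows that these classes are algebraic over $C(x,e^{\mathrm iv_1},\ldots,e^{\mathrm iv_m})$. By Ax's theorem, the $m+1$ generators of this field are algebraically independent over $C$. This proves assertion 2.

**Step 2: A bound on cancellation.** For assertion 1, we may assume $F\ne0$ and $w_n\notin Z_{n-1}$. Nonzero functions with distinct orders of magnitude are rationally independent, so only finitely many orders occur in $Z_n$. Replace $w_n$ by an element of $w_n+Z_{n-1}$ of least order. Write

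$$
F=\sum_sF_se^{\mathrm isw_n},\qquad F_s\in R_{n-1},\qquad A=\max_s\|F_s\|,
$$

with distinct rational $s$. We claim that, if $\varepsilon$ is a positive infinitesimal and $w_n$ is not $\varepsilon$-negligible, then

$$
A\le\varepsilon^{-m}\|F\|\qquad\text{for some standard }m.
\tag{4.7}
$$

Indeed, expand each $F_s/A$ at precision $\varepsilon$ by the induction hypothesis, and merge congruent exponents. By the choice of $w_n$, exponents $sw_n+w$ with $w\in Z_{n-1}$ and different $s$ are incongruent. If $F/A$ were $\varepsilon$-negligible, assertion 2 would make every $F_s/A$ negligible. One of these functions has norm one, so (4.7) follows.

**Step 3: Expansion.** If $w_n$ is not $\delta$-negligible, take $\varepsilon=\delta$ in (4.7). All $F_s$ are then moderate, and the induction hypothesis applies to each.

Otherwise take $\varepsilon=\|w_n\|$. Replace each $e^{\mathrm isw_n}$ by its Taylor polynomial of degree $m$ in $w_n$. The result belongs to $R_{n-1}$, and its distance from $F$ is $\lesssim A\varepsilon^{m+1}\le\varepsilon\|F\|$. This is $\delta$-negligible, so the induction hypothesis again applies. ∎

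### 4.3 Counting the sine neurons

*Proof of Proposition 3.3.* Fix a standard $\kappa'\in(\kappa_q,\kappa)$ and an integer $k_0\ge2$ such that

$$
(k+1)/\kappa\le(k-1)/\kappa'\qquad\text{for all }k\ge k_0.
\tag{4.8}
$$

Suppose $J>k_0$ and a slow circuit reaches each level $k\le J$ by layer $T_k$. We will bound $J$ independently of $B$.

Put $\Omega=\mathbb Q+\mathbb Q\sqrt2$ and

$$
w_\nu=\phi_\nu-\phi_\nu(0),\qquad
Z(\nu)=\Omega x+\operatorname{span}_{\mathbb Q}\{w_1,\ldots,w_\nu\}.
$$

The list $x,\sqrt2x,w_1,w_2,\ldots$ is a tower. It remains one after we append $y_M,\sqrt2y_M,\ldots,y_1,\sqrt2y_1$. Every element of $\mathcal L_t$ is a sum (4.6) with exponents in $Z(qt)$. Moreover, $Z(qt)\subseteq\mathcal L_{t-1}$ for $t\ge1$.

Write $\equiv_k$ for congruence at precision $\delta_k$. For $k<k'$, congruence at level $k'$ implies congruence at level $k$.

**Step 1: Each step of (3.1) requires the preceding steps.** Fix $k$ and $0\le j<kB$. Let $F=\sum_{l=j}^Mc_ly_l$ have standard real coefficients, with $c_j\ne0$. We claim that

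$$
\begin{gathered}
\text{if }F\equiv_k\text{ an element of }\mathcal L_t,\text{ then, for all }l>j,\\
\text{every element of }\Omega y_l\text{ is congruent at level }k\text{ to an element of }Z(qt).
\end{gathered}
\tag{4.9}
$$

The number $s_l$ is negligible exactly when $l>kB$. Thus (3.1) gives

$$
F\equiv_k\Bigl(\sum_lc_l\Bigr)x+\sum_{l=j+1}^{kB}(c_j+\cdots+c_{l-1})s_l\psi(y_l).
\tag{4.10}
$$

The exponents $0,\pm y_l,\pm\sqrt2y_l$ with $1\le l\le kB$ are pairwise incongruent. Indeed, $y_l=x+o(1)$, and for $l<l'\le kB$,

$$
y_l-y_{l'}=(s_{l+1}+\cdots+s_{l'})(\psi(x)+o(1)).
$$

The coefficients of $e^{\mathrm iy_{j+1}}$ and $e^{\mathrm i\sqrt2y_{j+1}}$ in (4.10) equal $c_js_{j+1}/(2\mathrm i)$ and are not negligible.

Under the hypothesis of (4.9), Lemma 4.4(1) gives a second expansion of $F$, with moderate coefficients and exponents in $Z(qt)$. Subtract the two expansions and apply Lemma 4.4(2) to the extended tower. Both $y_{j+1}$ and $\sqrt2y_{j+1}$ must be congruent to elements of $Z(qt)$. Since $Z(qt)\subseteq\mathcal L_t$, we can repeat the argument with $F=y_{j+1}$, and so on. For $l\ge kB$, we have $y_l\equiv_kx$. This proves (4.9).

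**Step 2: Assign stages to neurons.** Define rational subspaces of $\Omega^M$ by

$$
\begin{aligned}
U_j&=\{c:c_l=0\text{ for }l<j\},\\
Y_k(\nu)&=\Bigl\{c:\sum_{l=1}^Mc_ly_l\equiv_k\text{ an element of }Z(\nu)\Bigr\}.
\end{aligned}
$$

By (4.10) and Lemma 4.4(2), $Y_k(0)=U_{kB}$. Since $1/V_k$ is $\delta_k$-negligible, (4.9) with $F=H$ gives $Y_k(qT_k)=U_1$. If $\nu$ lies in layer $t$ and $c\in Y_k(\nu)$ has first nonzero index $j<kB$, then (4.9) and $Z(\nu)\subseteq\mathcal L_{t-1}$ give

$$
U_{j+1}\subseteq Y_k(q(t-1)).
\tag{4.11}
$$

Call $c\in Y_k(\nu)\setminus Y_k(\nu-1)$ *new* for neuron $\nu$ at level $k$. In the congruence defining a new vector, $w_\nu$ has a nonzero rational coefficient. Eliminating $w_\nu$ between two such congruences shows that each neuron increases $\dim Y_k$ by at most one. By (4.11), the first nonzero index of a new vector is the largest $j$ with $U_j\not\subseteq Y_k(\nu-1)$. It is therefore the same for all vectors that are new for $\nu$ at level $k$.

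This index is also independent of the level. Suppose $\nu$ enlarges both $Y_k$ and $Y_{k'}$, where $k<k'$, and let $c$ be new at level $k'$. If $c\in Y_k(\nu-1)$, then $w_\nu$ is congruent at level $k$ to an element of $Z(\nu-1)$, so $\nu$ cannot enlarge $Y_k$. Thus $c$ is new at both levels. We call the common index the *stage* of $\nu$.

By (4.11), each $Y_k(\nu)$ either contains or is contained in each $U_j$. Since its dimension increases by at most one at a time, $Y_k$ passes through all of $U_{kB},\ldots,U_1$. Also, $\dim_{\mathbb Q}(U_j/U_{j+1})=2$. Let $t_k(j)$ be the least $t\ge0$ with $U_j\subseteq Y_k(qt)$. Then $t_k(1)\le T_k$, and (4.11) shows that, for $1\le j<kB$,

$$
\text{two neurons of stage }j\text{ lie in the layers of }\bigl(t_k(j+1),\,t_k(j)\bigr].
\tag{4.12}
$$

**Step 3: Extract disjoint computations.** Different levels may share neurons. To avoid counting any neuron twice, we construct levels $k_0<k_1<\cdots<k_I=J$ and disjoint sets of neurons $C_1,\ldots,C_I$.

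Given $k_{i-1}<J$, set $k^{(1)}=k_{i-1}+1$. For $j=1,2,\ldots$, as long as $j<k^{(j)}B$, put into $C_i$ the two neurons given by (4.12) for level $k^{(j)}$. Then set

$$
\tau_j=t_{k^{(j)}}(j),\qquad
k^{(j+1)}=\max\{k\le J:t_k(j+1)<\tau_j\}.
$$

By (4.12), $k^{(j+1)}\ge k^{(j)}$. The procedure therefore stops with $j=k^{(j)}B$. Let $k_i$ be this final level, and put

$$
n_i=k_iB-1,\qquad \Delta_i=T_{k_{i-1}+1}.
$$

The set $C_i$ has two neurons of each stage $1,\ldots,n_i$. The $\tau_j$ strictly decrease, so its neurons of stage $j$ lie in layers at most $\Delta_i-j+1$. With $n_0=k_0B-1$, this fact and (4.8) give

$$
n_i\le\Delta_i\le n_{i-1}/\kappa'.
\tag{4.13}
$$

Later sets use only levels $k>k_i\ge k^{(j+1)}$. For these levels, maximality gives $t_k(j+1)\ge\tau_j$. Their neurons of stage $j$ therefore lie after layer $\tau_j$. Since a neuron has at most one stage, the sets $C_i$ are disjoint.

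**Step 4: Compare with the available neurons.** The first $\Delta_i$ layers have $q\Delta_i$ sine neurons. They contain all of $C_1,\ldots,C_i$. For $l>i$, they also contain at least $2(n_l-\Delta_l+\Delta_i)$ neurons of $C_l$. Put $S_m=n_1+\cdots+n_m$ and $S_0=0$. For $2\le i\le I-a$, we obtain

$$
2S_{i+a}-2\sum_{l=1}^a(\Delta_{i+l}-\Delta_i)\le q\Delta_i.
$$

Since $q=a+b$, it follows from (4.13) that

$$
\kappa'S_{i+a}\le S_{i+a-1}-S_{i-1}+\frac{b-a}{2}(S_{i-1}-S_{i-2}).
$$

As $b-a\in\{0,1\}$, this is

$$
\kappa'S_{m+1}\le S_m-\frac{S_{m-a}+S_{m-b}}2,\qquad a+1\le m<I.
\tag{4.14}
$$

Let $z_m=S_m/S_{m+1}\in(0,1)$. For $b+1\le m<I$, put $z=\min\{z_{m-1},\ldots,z_{m-b}\}$. By (4.14) and (1.1),

$$
\kappa'\le z_m\Bigl(1-\frac{z^a+z^b}2\Bigr)\le\frac{\kappa_qz_m}{z}.
$$

Thus $z_m\ge\kappa'$ and $z_m\ge(\kappa'/\kappa_q)z$. Induction on $s\ge0$ gives

$$
z_m\ge\kappa'(\kappa'/\kappa_q)^s\qquad\text{for }(s+1)b+1\le m<I.
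$$

Since $\kappa'>\kappa_q$ and $z_m<1$, we have $I\le I_0$ for some $I_0$ depending only on $q$ and $\kappa'$. Finally, (4.13) yields

$$
(J-1)B\le n_I\le(\kappa')^{-I_0}k_0B.
$$

Any $J>1+(\kappa')^{-I_0}k_0$ therefore has the required property. ∎

## 5 Conclusion

For networks with two sine neurons per layer, requiring all approximations to come from one sequence of layers costs a factor of exactly four in depth in the worst case. With $q$ sine neurons in each layer of the single network, the factor is $1/\kappa_q$. The loss arises when finer accuracy calls for a correction near the input of a long composition. Neither unrestricted coefficients nor additional ReLU neurons can then avoid repeating the later sine evaluations.

Two questions remain. Does the same factor occur when the coefficients of the terminal networks are uniformly bounded? And for a Hölder target, can the best geometric exponents of terminal and layer-wise approximation differ when the two widths are required to be comparable?
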